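# Dimension-Free Selection of Tuning Parameters via Sign Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable selection method is useful only if its tuning parameter can be chosen from the data. Sun, Wang and Fang (2013) proposed choosing it so that the selected set is stable under subsampling. Consistency proofs for such criteria either assume that overfitted models are unstable, or verify this for one method under conditions on the design and the dimension. This article removes that step by requiring the signs of the refitted coefficients to be stable as well. Take any $K$ selection methods, and suppose that the best of them fails to return the true signed model on half of the data with probability at most $\epsilon$. Suitably calibrated, the proposed criterion misses the true model with probability at most $9\sqrt{K\epsilon}$, whatever the sample size and the dimension. The bound holds for arbitrary designs with independent symmetric errors, and for arbitrary responses with elliptical designs. Up to a constant and the fourth root of a logarithm, no rule of any kind does better. In well-conditioned Gaussian problems the factor $K$ disappears, and tuning costs an arbitrarily small fraction of the sample. An asymptotic version holds without symmetry.

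## 1. Introduction

Penalized regression methods such as the lasso (Tibshirani, 1996), the SCAD (Fan and Li, 2001) and the adaptive lasso (Zou, 2006) produce a path of candidate models. Their theory gives conditions under which some point of the path is the true model (Zhao and Yu, 2006). That point depends on unknown quantities, so a separate criterion is needed to find it.

The most studied criteria are variants of BIC (Chen and Chen, 2008; Wang et al., 2009; Fan and Tang, 2013) and related stopping rules (Vats and Baraniuk, 2014). Their analysis bounds the largest spurious gain in fit over the noise variables, which ties the dimension to the tails of the errors. Other calibrations are designed for the lasso (Chichignoud et al., 2016) or are set under the null model (Sardy et al., 2026). Sample splitting (Wasserman and Roeder, 2009) instead reserves part of the data for tests in the selected model.

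Sun et al. (2013) proposed the kappa criterion, which looks for a tuning parameter at which two halves of the data select the same variables. It can be computed for any method. Its consistency, however, rests on their Assumption 2, which postulates that noise variables are selected unstably under weak penalties. In diverging dimension they verify the corresponding assumption only for the lasso with $p=o(n^{1/4})$, and they note the difficulty of treating other methods.

The same obstacle appears throughout the literature on stability. Meinshausen and Bühlmann (2010) and Baranowski et al. (2020) obtain guarantees for general methods from exchangeability conditions on the noise variables. Shah and Samworth (2013) drop exchangeability, but control variables of low selection probability rather than noise variables. Related procedures are given by Bach (2008), Liu et al. (2010) and Nouraie and Muller (2024). The results of Adrian et al. (2024) and Sun and Melikechi (2026) apply to arbitrary methods and guarantee stability rather than correctness. Some further ingredient is needed, since a method that always returns the same wrong set is perfectly stable.

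This article shows that one ingredient suffices: refit the selected model and require the signs of its coefficients to be stable too. The resulting criterion satisfies an oracle inequality for exact recovery with no condition on the methods, the dimension, the design or the moments of the symmetric errors (Theorem 1). It is optimal among all rules up to a logarithmic factor (Theorem 4). In well-conditioned Gaussian problems it is consistent whenever the oracle is, under the same condition on the tolerance that Sun et al. (2013) use for fixed $p$ (Theorem 2). Without symmetry, only classical asymptotics for one model at a time are needed (Theorem 3). We know of no earlier tuning criterion with a guarantee of this form.

That subsample estimates fall on both sides of the truth under symmetric errors goes back to Hartigan (1969). Kuchibhotla et al. (2024) use this fact with disjoint batches. Our counting of pairs is in the spirit of Barber et al. (2021) and Guan (2023), and for large subsamples we use reverse hypercontractivity (Borell, 1982; Mossel et al., 2006). The main new step handles the search over models: an arbitrary method stabilizes on *some* overfitted signed model with probability at most three times the bound for *one* model fixed in advance. No union bound over variables or models is taken.

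Section 2 describes the setting and Section 3 defines the criterion. Section 4 gives the consistency results and Section 5 the lower bound. Section 6 discusses limitations, and all proofs are in the Appendix.

## 2. Variable Selection and Refitting

Let $Z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent observations with $x_i\in\mathbb R^p$. They need not be identically distributed, so fixed designs are included. The set of informative variables is $\mathcal A_T$, and $p_0=|\mathcal A_T|$ may be zero.

Fix $\rho\in[1/2,1)$ and write
$$\theta=(1-\rho)/\rho\in(0,1].$$
A *subsample* is a random set $I\subset\{1,\dots,n\}$ that contains each index with probability $\rho$, independently of the other indices and of the data. Half-sampling is the case $\rho=1/2$, $\theta=1$. We write $P^*$ for probability over the subsamples given the data, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

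The candidates are active sets $\Psi_1(I),\dots,\Psi_K(I)\subset\{1,\dots,p\}$, each an arbitrary measurable function of $(I,Z_I)$. They may come from one method at $K$ tuning values or from different methods. For randomized methods, an independent seed is regarded as part of $I$. We add $\Psi_0=\emptyset$. The family is *nested* if $\Psi_1\subset\dots\subset\Psi_K$, as when $\Psi_k$ consists of the first $k$ variables to enter a path.

For a model $A$ and $j\in A$, let $b_j(A;I)$ be the coefficient of variable $j$ in the least squares regression of $y_I$ on the submatrix $X_{I,A}$ of the design. All coefficients are set to zero if $X_{I,A}$ does not have full column rank.

## 3. Tuning via Sign Stability

This section attaches signs to the active sets and then defines the criterion. The idea is that a method may favor a noise variable systematically, but once the informative variables are in the model, the refitted sign of that variable is determined by noise.

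### 3.1 Signed Active Sets

**Definition 1.** The *signed active set* $L_k(I)$ is the vector $a\in\{-1,0,1\}^p$ with support $\Psi_k=\Psi_k(I)$ such that
$$\operatorname{sign}b_j(\Psi_k\cup\Psi_l;I)=a_j\quad\text{whenever } 0\le l\le K,\ |\Psi_l|\le|\Psi_k|,\ j\in\Psi_k\setminus\Psi_l. \tag{1}$$
If there is no such vector, we write $L_k(I)=*$.

The case $l=0$ shows that $a$ is the sign vector of the refit on $\Psi_k$. For a nested family (1) says nothing more. In general it also asks that a variable keep its sign when a competing set that omits it, and is no larger, is added to the model.

**Definition 2.** The *oracle error* is
$$\epsilon=\min\big\{P(L_k(I)\ne a):\ 0\le k\le K,\ \operatorname{supp}(a)=\mathcal A_T\big\},$$
where the probability is over the data and the subsample.

Thus $\epsilon$ is the failure probability of the best tuning parameter on a subsample, signs included. The sign requirement is mild. Consider a linear model with $N(0,\sigma^2)$ errors and smallest nonzero coefficient $\beta_{\min}$ in absolute value. Suppose that, outside an event of probability $\zeta_0$, the eigenvalues of $X_{I,A}^TX_{I,A}$ exceed $cn$ for all $A\supset\mathcal A_T$ with $|A|\le2p_0$. For a nested family, a union bound gives
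$$\epsilon\le\min_kP(\Psi_k(I)\ne\mathcal A_T)+\zeta_0+p_0\,\bar\Phi\big(\sqrt{cn}\,\beta_{\min}/\sigma\big).$$
For an arbitrary family, the last term is multiplied by at most $(p+1)^{p_0}$.

### 3.2 Sign Stability Criterion

Choose a tolerance $\alpha\in(0,1/8]$ and a number of subsamples $B$ such that $\alpha B$ is an integer.

*Algorithm 1 (sign stability criterion):*

*Step 1.* Draw independent subsamples $I_1,\dots,I_B$.

*Step 2.* Compute $L_k(I_b)$ for all $k$ and $b$.

*Step 3.* Accept a vector $a\ne*$ if, for some $k$, $L_k(I_b)=a$ for more than $(1-\alpha)B$ values of $b$.

*Step 4.* Return the largest support $\widehat{\mathcal A}$ of an accepted vector, breaking ties arbitrarily.

The zero vector is always accepted, so $\widehat{\mathcal A}$ is well defined. The choice $\alpha=1/B$ requires all subsamples to agree. Step 4 follows Sun et al. (2013), who prefer the weakest stable penalty because an underfitted model can be stable too. Besides using signs, Algorithm 1 differs from their criterion in that it counts exact agreements, draws subsamples of random size, and returns the stable set itself.

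## 4. Selection Consistency

This section bounds $P(\widehat{\mathcal A}\ne\mathcal A_T)$ for finite $n$ and $B$. In asymptotic statements $\rho$ is fixed and all other quantities may depend on $n$.

### 4.1 Consistency with Arbitrary Design

*Assumption 1:* At least one of the following holds.

(a) $y_i=x_i^T\beta+e_i$, where $\beta$ has support $\mathcal A_T$ and the conditional law of $e_i$ given $x_i$ is symmetric about zero.

(b) Write $x_{i,T}$ and $x_{i,N}$ for the informative and the remaining coordinates of $x_i$. Then $y_i$ is independent of $x_i$ given $x_{i,T}$, and for some matrix $\Gamma$ the conditional law of $x_{i,N}-\Gamma x_{i,T}$ given $x_{i,T}$ is symmetric about zero.

Case (a) allows any design, heteroskedastic errors and errors without moments. Case (b) holds for centered Gaussian or elliptical covariates with any unknown covariance, and it allows any dependence of the response on the informative variables. The user need not know which case holds.

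**Theorem 1.** *Under Assumption 1, for all $n$, $p$ and all methods $\Psi_1,\dots,\Psi_K$,*
$$P(\widehat{\mathcal A}\ne\mathcal A_T)\le\frac{\epsilon}{\alpha}+4K(4\alpha)^\theta,\qquad P(\widehat{\mathcal A}\supsetneq\mathcal A_T)\le4K(4\alpha)^\theta .$$
*In particular, let $\rho=1/2$ and $\epsilon\le\bar\epsilon$, where $0<\bar\epsilon\le1/(4K)$. With $B=\lceil4\sqrt{K/\bar\epsilon}\,\rceil$ and $\alpha=1/B$,*
$$P(\widehat{\mathcal A}\ne\mathcal A_T)\le9\sqrt{K\bar\epsilon}. \tag{2}$$

With half-samples, Algorithm 1 is therefore selection consistent whenever $\epsilon_n\ll\alpha_n\ll1/K_n$. Nothing is assumed about how often the methods select noise variables, and $p_n$ enters only through the oracle's own performance. This covers the SCAD and the adaptive lasso in diverging dimension, with any algorithm for choosing a local minimizer.

The second inequality does not involve $\epsilon$. Hence $\alpha$ can also be set like a significance level, with no knowledge of the signal strength.

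In case (a), the proof uses only the equivariance $b(X,X\gamma-y)=\gamma-b(X,y)$. Least squares may be replaced by any robust estimator with this property.

### 4.2 Consistency with Well-Conditioned Design

For well-conditioned designs, a model with many noise variables needs many signs to be stable at once. This removes the factor $K$.

*Assumption 2:* Each $\Psi_k(I)$ either has $k$ elements or is empty, and for some $\Lambda\ge1$ one of the following holds.

(a) Assumption 1(a) holds with $e_i\mid x_i\sim N(0,\sigma^2)$. With probability at least $1-\zeta$, every matrix $X_{I,A}^TX_{I,A}$ with $|A|\le2K$ is invertible with condition number at most $\Lambda$.

(b) Assumption 1(b) holds with $x_i\sim N(0,\Sigma)$, and every principal submatrix of $\Sigma$ of order at most $2K$ is invertible with condition number at most $\Lambda$. In this case set $\zeta=0$.

**Theorem 2.** *Let Assumption 2 hold, let $\alpha\le(1-\rho)/8$, and write $\eta=(4\alpha)^\theta$. Then*
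$$P(\widehat{\mathcal A}\ne\mathcal A_T)\le\frac{\epsilon+\zeta}{\alpha}+\frac{135\,\Lambda}{\theta}\,\eta\log\frac e\eta+2Ke^{-B(1-\rho)^2/8}.$$
*For bounded $\Lambda$, Algorithm 1 is thus selection consistent whenever $\epsilon_n+\zeta_n\ll\alpha_n\to0$ and $B_n\gg\log K_n$.*

The condition $\epsilon_n\ll\alpha_n\to0$ is the one Sun et al. (2013) impose for fixed $p$. Here the dimension, the sparsity and the length of the path may all diverge.

Since $\rho$ may be close to one, sharp recovery thresholds are preserved. Suppose the data are identically distributed, and that a method told the value of $p_0$ recovers the signed model with probability $1-o(1)$, uniformly over sample sizes above some $m_n\to\infty$. If $n\ge(1+\gamma)m_n$ for a fixed $\gamma>0$, take $\rho>1/(1+\gamma)$. Then $P(|I|<m_n)\to0$, so $\epsilon_n\to0$. Knowledge of $p_0$ can thus be replaced by an arbitrarily small fraction of additional data.

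### 4.3 Consistency without Symmetry

Now let $b_j(A;I)$ be any statistic of $(I,Z_I)$, for instance a coefficient in a generalized linear model. Let $\mathcal M$ be the class of models $A\supsetneq\mathcal A_T$ that can occur as $\mathcal A_T\cup\Psi_k(I)$, and put
$$\omega(u)=\max_{A\in\mathcal M}\ \max_{j\in A\setminus\mathcal A_T}\ \max_{v=\pm1}\ P\Big(P^*\big(\operatorname{sign}b_j(A;I)=v\big)\ge1-u\Big).$$
The maxima are outside the probability, so $\omega$ concerns one nonrandom model at a time.

*Assumption 3:* For each $n$ the observations are identically distributed. For every nonrandom sequence $A_n\in\mathcal M$ and $j_n\in A_n\setminus\mathcal A_T$, there are $c_n>0$ and functions $\psi_n$ with
$$c_nb_{j_n}(A_n;I)=n^{-1/2}\sum_{i\in I}\psi_n(Z_i)+o_P(1),$$
where the variables $\psi_n(Z_1)$ have mean zero, variance one and uniformly integrable squares.

This is the classical expansion of an M-estimator whose target is zero. No simultaneous control over models is required.

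**Theorem 3.** *For any independent observations and any $u\in(0,1/2)$,*
$$P(\widehat{\mathcal A}\ne\mathcal A_T)\le\frac\epsilon\alpha+\frac{4K}3\Big\{\frac{2\alpha}u+2(2u)^{\theta/2}+\omega(u)\Big\}.$$
*If Assumption 3 holds, $K$ is bounded and $\epsilon_n\ll\alpha_n\to0$, then Algorithm 1 is selection consistent for every sequence $p_n$.*

## 5. Optimality

Algorithm 1 discards the size of the coefficients and the quality of the fit. This section shows that almost nothing is lost in the worst case.

**Theorem 4.** *Let $\rho=1/2$, $K\ge1$, $\bar\epsilon>0$ and $x=\min(K\bar\epsilon,1/2)$. There exist a fixed design, a nested family $\Psi_1,\dots,\Psi_K$, and $K+1$ linear models, each satisfying Assumption 1(a) with oracle error at most $\bar\epsilon$, with the following property. Every estimator of $\mathcal A_T$ errs under at least one of these models with probability at least*
$$\frac{c\,\sqrt x}{\{\log(1/x)\}^{1/4}},$$
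*where $c>0$ is an absolute constant.*

The estimator may use all the data and may know the $K+1$ distributions. Together with (2), Theorem 4 determines when tuning is possible at all. Uniformly over designs, symmetric errors and methods, **a consistent tuning rule exists if and only if $K_n\bar\epsilon_n\to0$, and in that case sign stability is such a rule.**

For $K=1$ the construction has Gaussian errors and $\Lambda=1$. With half-samples and large $B$, the rate $\sqrt{(\epsilon+\zeta)\log(1/(\epsilon+\zeta))}$ obtained by optimizing Theorem 2 is therefore also sharp up to a logarithmic factor.

## 6. Discussion

Sun et al. (2013) suggested that stability could tune any variable selection method. Once refitted signs are included this holds in every dimension, and with half-samples the resulting criterion is nearly minimax.

The results have limits. The benchmark is exact signed recovery on a subsample. When no candidate achieves it, only the bound on overfitting in Theorem 1 remains informative. Consistency requires $\alpha_n$ to decrease more slowly than $\epsilon_n$, as it does for the kappa criterion. The constants are conservative, and no numerical study is reported here. We have not closed the logarithmic gap in Theorem 4, and we do not claim optimality for $\rho>1/2$.

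## Appendix A.

The first lemma shows that two conflicting outcomes cannot both be stable with appreciable probability. Let $\mu$ be the uniform measure on $\{-1,1\}^n$.

We use one published result (Borell, 1982; Mossel et al., 2006). Let $\xi\sim\mu$, and obtain $\xi'$ by keeping each coordinate of $\xi$ independently with probability $\rho\in[1/2,1)$ and reversing it otherwise. If $\mu(E_1)=\mu(E_2)=w$, then
$$P(\xi\in E_1,\ \xi'\in E_2)\ge w^{1/(1-\rho)}. \tag{3}$$
For $\rho=1/2$ the vectors $\xi$ and $\xi'$ are independent, and (3) is an identity.

**Lemma 1.** *Let $f(I,\xi)$ depend on $\xi\in\{-1,1\}^n$ only through $\xi_I$. Suppose that, for $i=1,2$ and every $\xi\in E_i$, we have $f(I,\xi)=i$ with probability at least $1-u$ over $I$. Then*
$$\min\{\mu(E_1),\mu(E_2)\}\le(2u)^\theta .$$

**Proof of Lemma 1:** Delete points from the larger set so that both have the same measure $w$, which we may assume positive. Draw $\xi\sim\mu$ independently of $I$, and let $\xi'$ equal $\xi$ on $I$ and $-\xi$ off $I$. Then $(I,\xi')$ has the same law as $(I,\xi)$, and $f(I,\xi')=f(I,\xi)$. Hence, by (3),
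$$w^{1/(1-\rho)}\le P\big(\xi\in E_1,\ f(I,\xi)\ne1\big)+P\big(\xi'\in E_2,\ f(I,\xi')\ne2\big)\le2uw .$$
This gives $w^{1/\theta}\le2u$. $\blacksquare$

**Lemma 2.** *Let $w_1,\dots,w_N\ge0$ satisfy $\min\{\sum_{a\in J}w_a,\sum_{a\notin J}w_a\}\le h$ for every $J$. Then $\sum_aw_a\le2h+\max_aw_a$.*

**Proof of Lemma 2:** Suppose the total exceeds $h$, and let $J$ be the shortest initial segment whose sum exceeds $h$. That sum is at most $h+\max_aw_a$. By hypothesis, the remaining terms sum to at most $h$. $\blacksquare$

A *subsample statistic* $F(I)$ is a function of $(I,Z_I)$ with values in a finite set containing $*$. Put
$$M(F)=\max_{a\ne*}P^*(F(I)=a).$$
We say that $F$ *repeats* if some $a\ne*$ occurs more than $(1-2\alpha)B$ times among $F(I_1),\dots,F(I_B)$. Let $d=2\alpha B$, and let $U$ be the $d$th smallest of $B-1$ uniform variables on $[0,1]$, independent of each other and of the data. Then $EU=2\alpha$.

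**Lemma 3.** *Every subsample statistic satisfies $P(F\text{ repeats})\le\frac43P\big(M(F)>1-U\big)$.*

**Proof of Lemma 3:** Condition on the data. Call $b$ typical if $F(I_b)\ne*$ and fewer than $d$ of the other $B-1$ values differ from $F(I_b)$. If $F$ repeats, at least $3B/4$ indices are typical. By Markov's inequality and exchangeability, this has probability at most $4/3$ times the probability that $b=1$ is typical.

Given $F(I_1)=a\ne*$, the number of differing values is binomial with $B-1$ trials and success probability at least $1-M(F)$. The lemma follows from $P(\mathrm{Bin}(B-1,v)<d)=P(U>v)$. $\blacksquare$

For $a\in\{-1,0,1\}^p$, write $D_a=\operatorname{supp}(a)\setminus\mathcal A_T$. Call a subsample statistic $F$ *null-signed* if each of its values $a\ne*$ is such a vector with $D_a\ne\emptyset$, and
$$F(I)=a\quad\Longrightarrow\quad\operatorname{sign}b_j(\mathcal A_T\cup D_a;I)=a_j\ \text{ for all }j\in D_a. \tag{4}$$
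The next lemma is the main step. Its bound does not depend on the number of values that $F$ can take.

**Lemma 4.** *Under Assumption 1, every null-signed $F$ satisfies $P(F\text{ repeats})\le4(4\alpha)^\theta$.*

**Proof of Lemma 4:** Define a map $\mathsf T$ on observations by
$$\mathsf T(x,y)=(x,\ 2x^T\beta-y)\ \text{ in case (a)},\qquad \mathsf T(x_T,x_N,y)=(x_T,\ 2\Gamma x_T-x_N,\ y)\ \text{ in case (b)}.$$
It is an involution, and it preserves the law of each $Z_i$.

Let $A\supset\mathcal A_T$ and $D=A\setminus\mathcal A_T$. We claim that applying $\mathsf T$ to all observations reverses the sign of $b_j(A;I)$ for every $j\in D$ and every $I$. In case (a), a full-rank fit $b$ becomes $2\beta_A-b$, and $\beta_D=0$. In case (b), let $\Gamma_D$ consist of the rows of $\Gamma$ indexed by $D$. The columns $X_D$ become $X_D'=2X_T\Gamma_D^T-X_D$, which preserves the column space, and
$$X_Tb_T+X_Db_D=X_T(b_T+2\Gamma_D^Tb_D)+X_D'(-b_D).$$
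In both cases rank-deficient fits remain rank-deficient, with zero coefficients. This proves the claim.

For $\xi\in\{-1,1\}^n$, let $Z^\xi$ be the data set whose $i$th observation is $Z_i$ if $\xi_i=1$ and $\mathsf TZ_i$ otherwise. If $\xi\sim\mu$ is independent of $Z$, then $Z^\xi$ has the law of $Z$. Fix $Z$ and $u\in(0,1/2)$. For each value $a\ne*$, let
$$E_a=\big\{\xi:\ P^*(F(I)=a)\ge1-u\text{ on the data set }Z^\xi\big\}.$$
These sets are disjoint. We apply Lemma 1 twice.

First, fix $a$ and $j\in D_a$. Let $f(I,\xi)$ equal $1$ if $\operatorname{sign}b_j(\mathcal A_T\cup D_a;I)=a_j$ on $Z^\xi$, and $2$ otherwise. By (4), $f=1$ with probability at least $1-u$ at each point of $E_a$. By the claim, $f=2$ with probability at least $1-u$ at each point of $-E_a$. The two sets have equal measure, so
$$\mu(E_a)\le(2u)^\theta .$$

Second, split the values $a\ne*$ into two groups $J$ and $J^c$. Let $f(I,\xi)$ equal $1$ if $F(I)\in J$ on $Z^\xi$, and $2$ otherwise. Applying Lemma 1 to the two unions of the sets $E_a$ gives
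$$\min\Big\{\sum_{a\in J}\mu(E_a),\ \sum_{a\in J^c}\mu(E_a)\Big\}\le(2u)^\theta .$$

Lemma 2 now yields $\sum_a\mu(E_a)\le3(2u)^\theta$. Averaging over $Z$,
$$P\big(M(F)\ge1-u\big)\le3(2u)^\theta .$$
This is trivially true for $u\ge1/2$ as well. Since $\theta\le1$, Lemma 3 and Jensen's inequality give
$$P(F\text{ repeats})\le4E(2U)^\theta\le4(4\alpha)^\theta.\qquad\blacksquare$$

**Proof of Theorem 1:** Let $(k^*,a^*)$ attain the minimum in Definition 2. Call $I$ good if $L_{k^*}(I)=a^*$, and let $\mathcal G$ be the event that fewer than $\alpha B$ of $I_1,\dots,I_B$ fail to be good. By Markov's inequality, $P(\mathcal G^c)\le\epsilon/\alpha$.

Call a vector $a$ wrong if $|\operatorname{supp}(a)|\ge p_0$ and $\operatorname{supp}(a)\ne\mathcal A_T$. A wrong vector has $D_a\ne\emptyset$. For $k\ge1$, define
$$F_k(I)=\begin{cases}L_k(I)&\text{if $I$ is good and $L_k(I)$ is a wrong vector,}\\ *&\text{otherwise.}\end{cases}$$
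On a good subsample $\Psi_{k^*}=\mathcal A_T$. Taking $l=k^*$ in (1) therefore shows that $F_k$ is null-signed.

On $\mathcal G$ the vector $a^*$ is accepted. If also $\widehat{\mathcal A}\ne\mathcal A_T$, then by Step 4 a wrong vector is accepted at some $k\ge1$. It occurs on more than $(1-2\alpha)B$ good subsamples, so $F_k$ repeats. Hence
$$P(\widehat{\mathcal A}\ne\mathcal A_T)\le\frac\epsilon\alpha+\sum_{k=1}^KP(F_k\text{ repeats}), \tag{5}$$
and Lemma 4 gives the first inequality.

For the second, let $F_k'(I)$ equal $L_k(I)$ when this is a vector whose support strictly contains $\mathcal A_T$, and $*$ otherwise. It is null-signed by (1) with $l=0$. If $\widehat{\mathcal A}\supsetneq\mathcal A_T$, then some $F_k'$ repeats, and Lemma 4 applies again.

Finally, the choices made for (2) give $B\ge8$ and
$$\epsilon/\alpha+16K\alpha\le8\sqrt{K\bar\epsilon}+\bar\epsilon\le9\sqrt{K\bar\epsilon}.\qquad\blacksquare$$

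The next lemma is a form of the entropy bound of Gavinsky et al. (2015). A related concentration inequality is Lemma 4.1 of Sun and Melikechi (2026).

**Lemma 5.** *If $F$ is a subsample statistic and $q=P(F(I)=a)$, then for $\tau\in(0,1)$,*
$$P\big(P^*(F(I)=a)\ge\tau\big)\le(2q^\tau)^{1/\rho}.$$

**Proof of Lemma 5:** Let $w$ be the probability on the left, and assume $w>0$. Let $Q$ be the law of the data conditioned on that event, so that $\mathrm{KL}(Q\|P)=\log(1/w)$. Since $P=\prod_iP_i$, the chain rule and convexity give, for each $I$,
$$\mathrm{KL}(Q_I\|P_I)\le\sum_{i\in I}E_Q\,\mathrm{KL}\big(Q(Z_i\in\cdot\mid Z_1,\dots,Z_{i-1})\,\big\|\,P_i\big).$$
Averaging over $I$ shows that the divergence between the two laws of $(I,Z_I)$ is at most $\rho\log(1/w)$.

The event $F(I)=a$ has probability at least $\tau$ under $Q$ and probability $q$ under $P$. By data processing, the same divergence is at least $\tau\log(1/q)-\log2$. Comparing the two bounds proves the lemma. $\blacksquare$

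**Lemma 6.** *Let $W\sim N(0,V)$ in $\mathbb R^r$, where $V$ has condition number at most $\Lambda$. Every open orthant has probability at most $e^{-r/(4\pi\Lambda)}$.*

**Proof of Lemma 6:** After changing signs, it suffices to treat the positive orthant, on which $h=\sum_j\max(-W_j,0)$ vanishes. We have $Eh\ge r\sqrt{\lambda_{\min}(V)/(2\pi)}$. As a function of $V^{-1/2}W$, $h$ is Lipschitz with constant $\sqrt{r\lambda_{\max}(V)}$. Gaussian concentration gives
$$P(h=0)\le\exp\{-(Eh)^2/(2r\lambda_{\max}(V))\}\le e^{-r/(4\pi\Lambda)}.\qquad\blacksquare$$

**Proof of Theorem 2:** Follow the proof of Theorem 1. In case (a), call $I$ good only if the condition number bound also holds for $I$. Then $P(\mathcal G^c)\le(\epsilon+\zeta)/\alpha$, and each $F_k$ is still null-signed.

At most one vector is accepted at each $k$, and its support has size $k$ or $0$. On $\mathcal G$, the only accepted vector with $p_0$ nonzero entries is therefore $a^*$. An error on $\mathcal G$ thus forces $F_{p_0+r}$ to repeat for some $r\ge1$.

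Fix $r$, and let $q_a=P(F_{p_0+r}(I)=a)$ for a possible value $a\ne*$. Write $D=D_a$ and $A=\mathcal A_T\cup D$, so that $|D|\ge r$ and $|A|\le2K$. We claim that
$$q_a\le e^{-r/(4\pi\Lambda)}. \tag{6}$$

In case (a), condition on $I$ and on a design satisfying the condition number bound. The coefficient vector $b_D(A;I)$ is centered normal with covariance $\sigma^2[(X_{I,A}^TX_{I,A})^{-1}]_{DD}$. This matrix has condition number at most $\Lambda$, so (4) and Lemma 6 give (6).

In case (b), condition on $I$, the informative columns $X_T$ and $y$, all restricted to the subsample. Then $X_D=X_T\Gamma_D^T+G\Omega^{1/2}$, where $G$ is a standard Gaussian matrix and $\Omega^{-1}=[(\Sigma_{AA})^{-1}]_{DD}$. Let $\Pi$ project onto the orthogonal complement of the columns of $X_T$. Then
$$b_D(A;I)=\Omega^{-1/2}v,\qquad v=(G^T\Pi G)^{-1}G^T\Pi y,$$
with $v=0$ for a rank-deficient fit. Replacing $G$ by $GO$, for an orthogonal matrix $O$, replaces $v$ by $O^Tv$. So $v$ is spherically symmetric, and given $v\ne0$ the signs of $b_D$ are distributed as those of a $N(0,\Omega^{-1})$ vector. Since $\Omega^{-1}$ has condition number at most $\Lambda$, (4) and Lemma 6 again give (6).

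Take $\tau=(1+\rho)/2$, so that $\tau/\rho=1+\theta/2$, and put $C=8\pi\Lambda/\theta$. Since $\sum_aq_a\le1$, Lemma 5 and (6) give
$$P\big(M(F_{p_0+r})\ge\tau\big)\le4\sum_aq_a^{1+\theta/2}\le4e^{-r/C}.$$
Since $2\alpha\le(1-\rho)/4$, Hoeffding's inequality gives
$$P(U>1-\tau)\le P\big(\mathrm{Bin}(B,1-\tau)\le2\alpha B\big)\le e^{-B(1-\rho)^2/8}.$$
Combining these two bounds through Lemma 3, and comparing with Lemma 4,
$$P(F_{p_0+r}\text{ repeats})\le\tfrac{16}3\min(\eta,e^{-r/C})+\tfrac43e^{-B(1-\rho)^2/8}.$$
It remains to sum over the at most $K$ values of $r$. We have
$$\sum_{r\ge1}\min(\eta,e^{-r/C})\le\int_0^\infty\min(\eta,e^{-t/C})\,dt=C\eta\log(e/\eta),$$
and $128\pi/3<135$. $\blacksquare$

**Proof of Theorem 3:** Inequality (5) was derived without Assumption 1. Fix $k$, and for $a\ne*$ let $\mathcal E_a$ be the set of data sets on which $P^*(F_k(I)=a)\ge1-u$. These sets are disjoint, and $P(\mathcal E_a)\le\omega(u)$ by (4).

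Split the values $a$ into two groups, and let $\mathcal E$ and $\mathcal E'$ be the corresponding unions. Take two independent copies $Z^+$ and $Z^-$ of the data, and let $Z^\xi$ take its $i$th observation from the copy named by $\xi_i$. For an independent $\xi\sim\mu$, the data sets $Z^\xi$ and $Z^{-\xi}$ are again independent copies of the data. Conditioning on $(Z^+,Z^-)$ and applying Lemma 1,
$$P(\mathcal E)P(\mathcal E')=P(Z^\xi\in\mathcal E,\ Z^{-\xi}\in\mathcal E')\le E\min\big[\mu\{\xi:Z^\xi\in\mathcal E\},\ \mu\{\xi:Z^\xi\in\mathcal E'\}\big]\le(2u)^\theta .$$
The smaller of $P(\mathcal E)$ and $P(\mathcal E')$ is thus at most $(2u)^{\theta/2}$. Lemma 2 gives
$$P\big(M(F_k)\ge1-u\big)\le2(2u)^{\theta/2}+\omega(u).$$
Since $P(U>u)\le2\alpha/u$, Lemma 3 and (5) prove the stated bound.

For consistency, fix an integer $N\ge3$, put $u=1/N$, and let $(A_n,j_n,v_n)$ attain $\omega_n(1/N)$. The probability that $N$ independent subsamples all give the sign $v_n$ is at least
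$$(1-1/N)^N\omega_n(1/N)\ge\omega_n(1/N)/4 .$$
By Assumption 3 and the Lindeberg theorem, the $N$ rescaled coefficients converge jointly to a centered normal vector with variances $\rho$ and covariances $\rho^2$. That probability therefore tends to $\pi_N=E\{\Phi(G/\sqrt\theta)^N\}$, where $G\sim N(0,1)$. If $K\le\bar K$ for all $n$, then
$$\limsup_nP(\widehat{\mathcal A}\ne\mathcal A_T)\le\tfrac43\bar K\big\{2(2/N)^{\theta/2}+4\pi_N\big\}.$$
The right side tends to zero as $N\to\infty$. $\blacksquare$

**Proof of Theorem 4:** Let $p=K$ and $\Psi_k=\{1,\dots,k\}$. Put $m=\lceil\log_2K\rceil$, and define $\nu>0$ by $2\bar\Phi(\nu/\sqrt2)=x$. An integer $N$ and positive numbers $t$ and $R$ will be chosen below.

*The models.* Let $u_1,\dots,u_K$ be the coordinate vectors of $\mathbb R^K$, let $u_{K+1}=0$, and put $r_g=R^{-g}(u_g-u_{g+1})$. The design has $K$ groups of rows. Group $g$ has $m$ heavy rows equal to $r_g$ and $N$ light rows equal to $tr_g$.

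Under $P_k$, $0\le k\le K$, the coefficient vector is $\beta=R^k(u_1+\dots+u_k)$. Thus $\mathcal A_T=\Psi_k$ and $r_g^T\beta=1\{g=k\}$. The errors are independent. They are $N(0,t^2N/\nu^2)$ on light rows, zero on the heavy rows of group $k$, and uniform on $\{-1,1\}$ on all other heavy rows. Assumption 1(a) holds.

*The oracle error.* Under $P_0$ it is zero, because $\Psi_0=\emptyset$. Under $P_k$ with $k\ge1$, let the subsample contain $m_g$ heavy and $N_g$ light rows of group $g$. Outside an event of probability at most $K2^{-N}$, all $N_g$ are positive. The least squares problem on $\Psi_k$ then separates in the coordinates $h_g=r_g^Tb$, $g\le k$, and its solution is
$$b_j=\sum_{g=j}^kR^g\hat h_g,\qquad\hat h_g=\frac{\sum_{\rm heavy}y_i+t\sum_{\rm light}y_i}{m_g+t^2N_g},$$
where the sums in $\hat h_g$ run over the sampled rows of group $g$.

The joint law of the $\hat h_g$ does not depend on $R$. As $R\to\infty$, the probability that $\hat h_k>0$ while some $b_j\le0$ therefore tends to zero. Given the subsample, $\hat h_k$ is normal with mean one. Its variance is at most $t^4N^2/\nu^2$ if $m_k\ge1$, and it equals $N/(\nu^2N_k)$ if $m_k=0$. The event $m_k=0$ has probability $2^{-m}$ and is independent of $N_k$, and $N_k/N\to1/2$ in probability.

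Let $R\to\infty$, then $t\to0$, then $N\to\infty$. The upper limit of the oracle error is at most
$$2^{-m}\bar\Phi(\nu/\sqrt2)\le x/(2K)\le\bar\epsilon/2 .$$
Hence some finite choice of $N$, $t$ and $R$ makes the oracle error at most $\bar\epsilon$ under every $P_k$.

*The lower bound.* Let $H_k$ be the event that all heavy responses in group $k$ equal $1$. Let $G_k$ be the sum of the light responses in group $k$, divided by its standard deviation. Then
$$\frac{dP_k}{dP_0}=2^m1_{H_k}\exp(\nu G_k-\nu^2/2).$$
Under $P_0$ the $G_k$ are standard normal and independent of the heavy responses. Since $K\le2^m<2K$, some $H_k$ occurs with $P_0$-probability at least $1-e^{-1/2}>1/3$.

Any estimator $\widetilde{\mathcal A}$ defines a test of $P_0$ against the average of $P_1,\dots,P_K$. Therefore
$$P_0(\widetilde{\mathcal A}\ne\emptyset)+\frac1K\sum_{k=1}^KP_k(\widetilde{\mathcal A}=\emptyset)\ge E_0\min\Big(1,\frac1K\sum_{k=1}^K\frac{dP_k}{dP_0}\Big).$$
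Keep only the term of the first $k$ for which $H_k$ occurs, and use $2^m\ge K$. The right side is at least
$$\tfrac13E\min\big(1,e^{\nu G-\nu^2/2}\big)=\tfrac23\bar\Phi(\nu/2),\qquad G\sim N(0,1).$$
So under one of the models the error probability is at least $\bar\Phi(\nu/2)/3$.

Finally, $\bar\Phi(z)$ lies between absolute constant multiples of $e^{-z^2/2}/(1+z)$ for $z\ge0$. Hence $\bar\Phi(\nu/2)^2\ge c'x/(1+\nu)$ for an absolute constant $c'>0$. Also $x\le e^{-\nu^2/4}$, so $\nu\le2\sqrt{\log(1/x)}$. Since $x\le1/2$, the theorem follows. $\blacksquare$
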